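# The Minimum Number of Samples for Unique Bilinear Decomposition Under Constant Modulus Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang and Sidiropoulos characterized uniqueness of the constant modulus (CM) factorization of a noiseless mixture of $F$ sources with a full column rank mixing matrix. A count of equations suggests that their condition requires about $2F$ samples. We determine how few samples it permits when the sources are chosen as favorably as possible. For arbitrary phases and $F\ge3$, the minimum is exactly $F+2$. If the sources use a fixed $L$-PSK alphabet with $L\ge3$, while competing factorizations may use any phases, the minimum is $F+\Theta(\log F/\log\log F)$. For even $L\ge4$, it is $F+\Theta(1+\log F/\log(L\log F))$, with absolute constants. The lower bound rests on an estimate that does not depend on the number of unknowns: if every unimodular solution of $k$ linear equations is $L$-PSK valued, then there are at most $(kL)^{O(k)}$ such solutions.**

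***Index Terms*—Bilinear decomposition, constant modulus, identifiability, phase shift keying (PSK), uniqueness.**

## I. Introduction

An array that collects $I$ snapshots of $F$ superimposed signals observes, in the absence of noise, a matrix

$$\mathbf E=\mathbf A\mathbf B^T. \tag{1}$$

Here the $I\times F$ matrix $\mathbf A$ holds the signals and $\mathbf B$ describes the channel. If $\mathbf B$ is unknown and has full column rank, the data reveal only the column space of $\mathbf A$. Phase-modulated signals have entries of constant modulus (CM), and one hopes that this property singles out the columns of $\mathbf A$ within that space.

Jiang and Sidiropoulos [1] settled when it does. Alongside their uniqueness conditions for CANDECOMP/PARAFAC, they derived from Kruskal's Permutation Lemma a necessary and sufficient condition for the CM model, called Condition C. They did not determine the sizes $I\times F$ for which it can hold.

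Work on sample size has mostly concerned typical sources. The linearization of van der Veen and Paulraj [2] uses about $F^2$ samples. Leshem, Petrochilos, and van der Veen [3] used it to prove almost sure identifiability for continuous phases and to bound the failure probability for random PSK signals. Yao and Giannakis [4] related local identifiability to the existence of a finite Cramér–Rao bound.

A natural benchmark comes from counting. Condition C involves $I-1$ real equations in $2F-2$ real unknowns, so its solutions can be isolated to first order only if $I\ge2F-1$. The same count appears in phase retrieval, where $2F$ generic measurements determine a generic signal [5]. A different literature [6], [7] restricts the competing factorizations to a finite alphabet as well. That is a weaker uniqueness requirement than the one studied here.

We show that Condition C can hold with about half as many samples as the count suggests, and we find its limit.

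- For $F\ge3$ and arbitrary phases, the least possible $I$ is $F+2$ (Theorem 1).
- For $L$-PSK sources with $F,L\ge3$, Condition C with $I=F+k$ forces $F\le(3kL)^{48k}$ (Theorem 2).
- The resulting lower bound on $k$ is attained, up to a constant factor, for every fixed $L\ge3$ and uniformly over all even $L\ge4$ (Theorems 3 and 4).

To our knowledge, neither the minimum nor its dependence on the alphabet was known. The sources that attain the bounds are specially designed, and we make no claim about random sources.

Section II states the problem, and Section III outlines the argument and collects common tools. Section IV contains the main results. Section V discusses them, and Section VI concludes. Two lemmas are proved in the Appendix.

### A. Notation

$\mathbb T$ is the unit circle, and $\mathbb T_L$ is the set of $L$th roots of unity, i.e., the $L$-PSK alphabet. A vector is *unimodular* if its entries lie in $\mathbb T$. A bar denotes conjugation, $^H$ the conjugate transpose, and $\mathrm i$ the imaginary unit. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise. Logarithms are natural. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

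## II. CM Model and Problem Statement

Let $\mathbf A\in\mathbb T^{I\times F}$, and let $\mathbf B$ have full column rank. By [1, Sec. V-B], (1) is the only factorization with a unimodular $I\times F$ first factor, up to permutation and scaling of columns, if and only if the following holds.

*Condition C:* If all entries of $\mathbf A\mathbf y$ have the same modulus, then $\mathbf y$ has at most one nonzero entry.

We call such an $\mathbf A$ *identifiable*. Equivalently, $\mathbf A$ has full column rank, and every unimodular vector in its column space is a multiple of a column.

Let $N(F)$ be the least number of rows of an identifiable matrix with $F$ columns. Let $N_L(F)$ be the same minimum over matrices with entries in $\mathbb T_L$. Our problem is to determine these numbers.

One obstruction is immediate. Suppose two columns, after scaling, satisfy $z'_j=\pm z_j$ for every $j$. Then

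$$\mathbf z\cos t+\mathrm i\,\mathbf z'\sin t \tag{2}$$

is unimodular for every real $t$, and Condition C fails. In particular, it fails for two or more BPSK sources. We therefore assume $L\ge3$ throughout.

## III. Roadmap of the Bounds

The column space of an identifiable $(F+k)\times F$ matrix is cut out by $k$ linear equations. For the lower bound, we count the unimodular solutions of such a system.

For the upper bounds, we first find a small system with many solutions, all of them isolated. We then add columns so that the solutions span nearly the whole ambient space. Finally, a few more rows remove any unwanted solutions.

Our constructions all contain a row of ones. For such a matrix, call $\mathbf y$ *admissible* if $\mathbf A\mathbf y$ is unimodular and $\sum_f y_f=1$. Call an admissible vector *spurious* if it is not a standard basis vector. Then $\mathbf A$ is identifiable exactly when there is no spurious vector. Full column rank is included in this statement, because any null vector can be added to an admissible vector.

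*Lemma 1:* Suppose a matrix over $\mathbb T_L$ has a row of ones and at most $M$ spurious vectors, where $1\le M<\infty$. Then it can be made identifiable by appending at most $1+5\log M/\log L$ rows over $\mathbb T_L$.

*Proof:* A spurious $\mathbf y$ has two nonzero entries, say $y_1$ and $y_2$. Draw a row $(a_f)$ uniformly from $\mathbb T_L^F$. The sum $c=\sum_{f\ge2}a_fy_f$ vanishes with probability at most $1/L$. If $c\ne0$, at most two values of $a_1$ give $|c+a_1y_1|=1$. Thus $\mathbf y$ remains admissible with probability at most

$$\frac1L+\Big(1-\frac1L\Big)\frac2L\le L^{-1/5}.$$

After more than $5\log M/\log L$ independent rows, the expected number of spurious vectors is less than one. □

Most of our rows will use only two symbols. Fix $\zeta=e^{\mathrm i\varphi}\in\mathbb T_L$ with $\pi/3\le\varphi\le2\pi/3$. Such a root exists for every $L\ge3$.

The *binary row* with pattern $\mathbf r\in\{0,1\}^F$ has entries $1+(\zeta-1)r_f$. We describe binary rows by their patterns. The *complement* of the row has pattern $\mathbf 1-\mathbf r$, and the *value* of the row at an admissible $\mathbf y$ is $x=\mathbf r^T\mathbf y$. Any affine relation among patterns that holds in every column also holds for the values.

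The constraint $|1+(\zeta-1)x|=1$ says that $x$ lies on the circle

$$\Gamma=\{x:\ |x|^2=\operatorname{Re}x+\kappa\operatorname{Im}x\},\qquad \kappa=\cot(\varphi/2).$$

This circle passes through 0 and 1. On it, $|x|^2$ is a real-linear function of $x$. Hence, for $x_j\in\Gamma$ and real $c_0,c_j$,

$$\sum_j c_jx_j=c_0\quad\Longrightarrow\quad\sum_jc_j|x_j|^2=c_0. \tag{3}$$

The diameter of $\Gamma$ is $1/\sin(\varphi/2)$, so the inscribed triangle with vertices $0,1,x$ has height $|\operatorname{Im}x|=|x||1-x|\sin(\varphi/2)$. As $2\cos(\varphi/2)\ge1$,

$$\big||x|^2+|1-x|^2-1\big|=2\kappa|\operatorname{Im}x|\ge|x||1-x|\qquad(x\in\Gamma). \tag{4}$$

By (3) and (4), *a binary row whose complement is also present has value 0 or 1.*

The *private row* of column $f$ is the binary row whose only 1 is in that column. Its value is $y_f$. Taking a row of ones, all private rows, and their complements gives

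$$N_L(F)\le2F+1. \tag{5}$$

## IV. Main Results

### A. Arbitrary Phases

*Theorem 1:* For $F\ge3$, $N(F)=F+2$. Moreover, $N_L(F)=F+2$ for every even $L\ge2F$.

*Proof:* Take $\xi_0,\dots,\xi_{F-1}\in\mathbb T$ with strictly increasing arguments in $[0,\pi)$, and put $\xi_F=-\xi_0$. For $0\le j,f<F$, let $s_{j,f}=1$ if $j\ge f$, and $s_{j,f}=-1$ otherwise. Let $\mathbf G_F$ have columns

$$\mathbf g_f=[s_{0,f},\dots,s_{F-1,f},\ \xi_f,\ \bar\xi_f]^T. \tag{6}$$

For even $L\ge2F$, all entries can be taken in $\mathbb T_L$. The block $(s_{j,f})$ is nonsingular, as one sees by subtracting consecutive columns.

Put $e_j=(\xi_j-\xi_{j+1})/2$. Telescoping gives $\sum_js_{j,f}e_j=\xi_f$. Hence every vector $(\mathbf z,p,q)$ in the column space satisfies

$$p=\sum_jz_je_j,\qquad q=\sum_jz_j\bar e_j.$$

Suppose this vector is unimodular, and rotate it so that $q=\bar p$. Then $p=\sum_j(\operatorname{Re}z_j)e_j$. With $r_j=\operatorname{Re}(\bar pe_j)$, we obtain

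$$1=\sum_j(\operatorname{Re}z_j)r_j\le\sum_j|r_j|. \tag{7}$$

The points $\pm\xi_f$ are the vertices of a convex polygon with edges $\pm2e_j$. Around this polygon, the function $\operatorname{Re}(\bar p\xi)$ rises once from $-M$ to its maximum $M\le1$ and falls back. Its total variation is therefore $4M=4\sum_j|r_j|$.

Now (7) forces $M=1$, so $p$ is a vertex. After changing the sign of the vector if necessary, $p=\xi_f$. The function $\operatorname{Re}(\bar p\xi)$ is strictly monotone on each semicircle between the vertices $p$ and $-p$, so no $r_j$ vanishes. Equality in (7) gives $z_j=\operatorname{sign}r_j$ for all $j$. The same argument applies to $\mathbf g_f$, so our vector equals $\mathbf g_f$. Thus $\mathbf G_F$ is identifiable.

Conversely, let $\mathbf A$ be identifiable. Its column space meets $\mathbb T^I$ in $F$ circles, so $I>F$. Suppose $I=F+1$, and write the column space as $\{\mathbf z:\sum_jh_jz_j=0\}$. No $h_j$ vanishes, since otherwise one entry of a column could be rotated freely.

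For each column $\mathbf z$, the numbers $h_jz_j$ must lie on one real line through the origin. Otherwise, the implicit function theorem gives a manifold of unimodular solutions of dimension $I-2\ge2$. We can therefore scale the columns to make all these numbers real. Any two columns then agree up to signs, and (2) gives a contradiction. □

### B. A Lower Bound for PSK Sources

The alphabet in (6) grows with $F$. The next result shows that polynomial growth is necessary if $I-F$ is to stay bounded.

*Theorem 2:* Let $F,L\ge3$. If $\mathbf A\in\mathbb T_L^{(F+k)\times F}$ is identifiable, then $F\le(3kL)^{48k}$.

Scale the columns so that the first row consists of ones, and delete that row. Put $n=F+k-1$. The affine hull of the shortened columns has codimension $k$ in $\mathbb C^n$. Write it as $\{\mathbf z:\mathbf H\mathbf z=\mathbf g\}$, where $\mathbf H$ has columns $\mathbf h_j\in\mathbb C^k$. By identifiability,

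$$Z=\{\mathbf z\in\mathbb T^n:\mathbf H\mathbf z=\mathbf g\}$$

consists of exactly $F$ points, all in $\mathbb T_L^n$.

Fix $\mathbf c\in\mathbb C^n$ such that $\pm\mathbf c+\mathbf H^T\boldsymbol\lambda$ never has more than $k$ zero entries. This excludes only finitely many proper subspaces.

We attach Lagrange multipliers to each solution. They play the role of stresses in rigidity theory [8], and multipliers of bounded negative index are familiar from degenerate optimization [9]. The version we need is proved in the Appendix.

*Lemma 2:* For every $\mathbf z\in Z$ and $s\in\{1,-1\}$, there exist $\mathbf x\in\mathbb T^n$ with $\max_j|x_j-z_j|\le L^{-2}$ and a vector $\mathbf w=s\mathbf c+\mathbf H^T\boldsymbol\lambda$ such that all $\sigma_j=w_jx_j$ are real and

$$\sum_j\sigma_j\theta_j^2\ge0\quad\text{whenever }\boldsymbol\theta\in\mathbb R^n\text{ and }\sum_j\theta_jx_j\mathbf h_j=\mathbf 0. \tag{8}$$

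The constraint in (8) consists of $2k$ real equations, so at most $2k$ of the $\sigma_j$ are negative. At most $k$ are zero.

Fix one choice of $\mathbf x,\mathbf w$ for each pair $(\mathbf z,s)$. Let $Q(\mathbf z)$ be the set of $j$ for which $\sigma_j\le0$ for at least one of the two signs. Then

$$|Q(\mathbf z)|\le6k. \tag{9}$$

The main step is to show that these sets cannot be spread over many coordinates.

*Lemma 3:* Let $Y\subseteq Z$ have at least two elements, and let $J$ be the set of coordinates that are not constant on $Y$. There is a set $K\subseteq J$ with $|K|\le513k^8L^6$ that meets $Q(\mathbf z)$ for at least half of the $\mathbf z\in Y$.

*Proof:* For each $j\in J$, fix a most frequent value of that coordinate on $Y$. Let $\pi_j>0$ be the fraction of $Y$ not taking this value. For $\mathbf z\in Y$, let $\pi_j(\mathbf z)\ge\pi_j$ be the fraction of $\mathbf z'\in Y$ with $z'_j\ne z_j$.

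We define $K$ using two kinds of weights that are standard in row sampling (see, e.g., [10]). Let $\tilde{\mathbf h}_j\in\mathbb C^{k+1}$ be $\mathbf h_j$ with $c_j$ appended. The vectors $(\boldsymbol\mu^T\tilde{\mathbf h}_j)_{j\in J}$, for $\boldsymbol\mu\in\mathbb C^{k+1}$, form a space $W$ of dimension at most $k+1\le2k$. Give it the norm $\|\mathbf w\|=\sum_{j\in J}\pi_j|w_j|$.

Choose a basis $\mathbf w^1,\mathbf w^2,\dots$ of norm-one vectors whose determinant has maximal modulus (an Auerbach basis). By Cramer's rule, the coordinates of any $\mathbf w\in W$ in this basis have modulus at most $\|\mathbf w\|$. The weights $\alpha_j=\pi_j\sum_a|w^a_j|$ therefore satisfy

$$\pi_j|w_j|\le\alpha_j\|\mathbf w\|,\qquad\sum_{j\in J}\alpha_j\le2k. \tag{10}$$

Put $R=4k$ and $S=\{j\in J:\alpha_j\le R\pi_j\}$. Then $\sum_{j\in J\setminus S}\pi_j\le1/2$. So at least half of the $\mathbf z\in Y$ take the most frequent value at every $j\in J\setminus S$. Call these points *typical*.

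Next, consider the space of $\boldsymbol\gamma\in\mathbb R^S$ satisfying

$$\sum_{j\in S}\gamma_j\tilde{\mathbf h}_j\tilde{\mathbf h}_j^H=\mathbf 0. \tag{11}$$

Let $\boldsymbol\Pi$ be the orthogonal projector onto its orthogonal complement, and let $\ell_j=\Pi_{jj}$. Then $0\le\ell_j\le1$ and $\sum_j\ell_j=\operatorname{rank}\boldsymbol\Pi\le(k+1)^2\le4k^2$.

Put $\rho=1/(kL^2)$. Let $K$ consist of one arbitrary element of $J$, all $j\in J$ with $\alpha_j\ge\rho$, and all $j\in S$ with $\ell_j\ge\rho^3/(2R^3)$. Then

$$|K|\le1+2k^2L^2+512k^8L^6\le513k^8L^6.$$

Fix a typical $\mathbf z$, and let $\mathbf m$ be the mean of $Y$. Choose $s$ with $\operatorname{Re}\,s\mathbf c^T(\mathbf z-\mathbf m)\le0$, and take the corresponding $\mathbf x,\mathbf w$. If $\mathbf w$ vanishes on $J$, then $J\subseteq Q(\mathbf z)$ and we are done. Otherwise, rescale $\mathbf w$ and $\boldsymbol\sigma$ by a positive number so that the restriction of $\mathbf w$ to $J$ has norm one.

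Since $\mathbf H(\mathbf z-\mathbf m)=\mathbf 0$ and $w_j=\sigma_j\bar x_j$,

$$\sum_{j\in J}\sigma_j\operatorname{Re}\big(\bar x_j(z_j-m_j)\big)\le0.$$

If $z'_j\ne z_j$, then $\operatorname{Re}(\bar x_j(z_j-z'_j))$ is at most 2 and at least $1-\cos(2\pi/L)-2L^{-2}\ge6L^{-2}$. Averaging over $\mathbf z'\in Y$, with all sums taken within $J$, gives

$$\frac6{L^2}\sum_{\sigma_j>0}\pi_j(\mathbf z)|w_j|\le2\sum_{\sigma_j<0}\pi_j(\mathbf z)|w_j|.$$

The two sums add up to at least $\|\mathbf w\|=1$, and $2+6/L^2\le3$. Hence the second sum is at least $2/L^2$. It has at most $2k$ terms, so there is $b\in J$ with

$$\sigma_b<0,\qquad\pi_b(\mathbf z)|w_b|\ge\rho. \tag{12}$$

We have $b\in Q(\mathbf z)$, and it remains to show $b\in K$. If $b\notin S$, typicality gives $\pi_b(\mathbf z)=\pi_b$. Then $\alpha_b\ge\rho$ by (10).

Suppose $b\in S$. Let $\boldsymbol\gamma$ be column $b$ of $\mathbf I-\boldsymbol\Pi$. It satisfies (11), and

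$$\gamma_b=1-\ell_b,\qquad\sum_{j\ne b}\gamma_j^2=\ell_b(1-\ell_b).$$

Set $\theta_j=\gamma_j\sigma_j$ on $S$ and $\theta_j=0$ elsewhere. For some $\boldsymbol\mu$ we have $\sigma_jx_j=\bar w_j=\tilde{\mathbf h}_j^H\bar{\boldsymbol\mu}$, so (11) gives

$$\sum_j\theta_jx_j\mathbf h_j=\sum_{j\in S}\gamma_j\mathbf h_j\tilde{\mathbf h}_j^H\bar{\boldsymbol\mu}=\mathbf 0.$$

Thus $\sum_{j\in S}\gamma_j^2\sigma_j^3\ge0$ by (8). By (10), $|\sigma_j|=|w_j|\le R$ on $S$, and by (12), $\sigma_b\le-\rho$. Therefore

$$(1-\ell_b)^2\rho^3\le R^3\ell_b(1-\ell_b).$$

It follows that $\ell_b\ge\rho^3/(\rho^3+R^3)\ge\rho^3/(2R^3)$, so $b\in K$. □

*Proof of Theorem 2:* Start with $Y=Z$. While $|Y|\ge2$, Lemma 3 and the pigeonhole principle give a coordinate $j$, not constant on $Y$, and a nonempty subset $Y'$ on which $z_j$ is constant and $j\in Q(\mathbf z)$, with

$$|Y'|\ge\frac{|Y|}{1026k^8L^7}\ge\frac{|Y|}{(3kL)^8}.$$

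Replace $Y$ by $Y'$ and repeat. The process ends with a single point $\mathbf z$. The selected coordinates are distinct and all belong to $Q(\mathbf z)$. By (9), there are at most $6k$ steps, so $F\le(3kL)^{48k}$. □

### C. A Matching Construction for Fixed Alphabets

For fixed $L$, Theorem 2 allows $k^{O(k)}$ solutions, whereas combining independent systems of bounded size gives only $2^{O(k)}$. The following system, analyzed in the Appendix, shows that the larger order occurs.

*Lemma 4:* Let $d\ge2$ and $\varepsilon=2^{-2d-6}$. Consider the following $4d$ equations in unknowns $p_{t,a},q_{t,a}\in\Gamma$, $1\le t,a\le d$:

$$\sum_{t=1}^d\beta^{t-1}\big(p_{t,a}+(1-\beta)q_{t,a}\big)=1\quad\text{for all }a\text{ and }\beta\in\{\tfrac12,\varepsilon\}, \tag{13}$$

$$\sum_{a=1}^dp_{t,a}=1,\qquad\sum_{a=1}^dq_{t,a}=d-t\quad\text{for all }t. \tag{14}$$

They have exactly $d!$ solutions, namely $p_{t,a}=[\tau_a=t]$, $q_{t,a}=[\tau_a>t]$, where $\tau$ is a permutation of $1,\dots,d$.

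*Theorem 3:* As $F\to\infty$, uniformly in $L\ge3$,

$$N_L(F)\le F+(5+o(1))\frac{\log F}{\log\log F}.$$

*Proof:* Let $d$ be the least integer with $d!\ge F$, so $d=(1+o(1))\log F/\log\log F$. We build a matrix from binary rows and one row of ones.

*1) Core and slack rows.* There is one *core* row for each unknown of Lemma 4. Consider five families of $d$ linear forms in these unknowns. The first four are the left sides of (13) and (14). The fifth consists of the forms $\sum_tq_{t,a}$, which equal $\tau_a-1$ on a solution. Denote the $5d$ forms by $\Lambda_e$.

Each unknown occurs in at most one form of each family. Its coefficient there is $2^{-i}$ or $2^{-i}-2^{-i'}$, with $0\le i,i'\le D:=d(2d+6)$. Introduce *slack* rows $u_{e,i},u'_{e,i},v_{e,i}$ for $0\le i\le D$, and put

$$\tilde\Lambda_e=\Lambda_e+\sum_{i=0}^D2^{-i}(u_{e,i}+u'_{e,i}-v_{e,i}).$$

*2) Padding columns.* We specify these by the core and slack rows in which they equal 1. For each $e$, and for $i=D,D-1,\dots,0$, take

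$$\{u_{e,i},v_{e,i}\},\qquad\{u'_{e,i},v_{e,i}\},\qquad\{u_{e,i},u'_{e,i},v_{e,i-1}\},$$

omitting the third column when $i=0$. Then take one column for each core unknown. It contains that unknown, the row $v_{e,i}$ for each term $2^{-i}$ of its coefficient in $\Lambda_e$, and the row $u_{e,i'}$ for each term $-2^{-i'}$.

Every $\tilde\Lambda_e$ vanishes on every padding column. Each listed column uses a row that no earlier one uses, so these patterns are linearly independent. Their number is

$$P=2d^2+5d(3D+2)=O(d^3),$$

and there are $P+5d$ core and slack rows. For large $F$, we have $P<F$.

*3) Main columns.* Choose $F-P$ distinct permutations. The *main* column indexed by $\tau$ carries the corresponding solution of Lemma 4 in the core rows, and zeros in the slack rows. Give every main column its private row. Add a *mode* row, equal to 1 on main columns and 0 on padding columns, and its complement.

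*4) Control rows.* Divide the core and slack rows into 16 classes. The core rows form one class. Slack rows are grouped by the family of $e$ and by the letter $u$, $u'$, or $v$. A padding column has at most one 1 in each class.

Add to each class a dummy row. It equals 1 on the padding columns that have no 1 in that class, and 0 on all other columns. Label the rows of each enlarged class by distinct strings in $\{0,1\}^\ell$, where $\ell=O(\log d)$.

For each class, add $\ell$ *label* rows and their complements. On a padding column, the label rows spell the label of the unique row of the class that equals 1. On main columns they are zero. The matrix now has $F+5d+O(\log d)$ rows.

*5) Admissible vectors.* Let $\mathbf y$ be admissible. The mode row has a value $m\in\{0,1\}$. Because of the private rows, $y_\tau\in\Gamma$ for each main column. Thus, by (3),

$$\sum_\tau y_\tau=\sum_\tau|y_\tau|^2=m. \tag{15}$$

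Suppose $m=1$. The values in each enlarged slack class sum to $1-m=0$, so they all vanish by (3). In the first four families, the value of $\tilde\Lambda_e$ is $m$ times the corresponding right side of (13) or (14). By Lemma 4, the core values therefore encode a permutation $\tau^*$.

The fifth family gives $\sum_\tau y_\tau\tau=\tau^*$, where permutations are viewed as vectors in $\mathbb R^d$. By (3), also $\sum_\tau|y_\tau|^2\tau=\tau^*$. These vectors all lie on one sphere, so this convex combination is trivial. Hence $\tau^*$ indexes a main column, $y_{\tau^*}=1$, and all other main coefficients vanish.

The padding part of $\mathbf y$ now contributes zero to every core and slack value. By independence, it is zero. Thus $\mathbf y$ is not spurious.

Suppose $m=0$. By (15), $\mathbf y$ is supported on padding columns. In each enlarged class, the values sum to one. The sum of the labels weighted by these values is the vector of label row values, which lies in $\{0,1\}^\ell$.

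By (3), the squared moduli of the values form a probability distribution on labels whose mean is a vertex of the cube. Hence exactly one value in the class is nonzero, and it equals 1. There are at most $2^{16\ell}$ such possibilities in all, and by independence each determines at most one $\mathbf y$.

Lemma 1 removes the spurious vectors with $O(\log d)$ further rows. □

### D. Large Even Alphabets

For larger alphabets, copies of the matrix (6) replace the system of Lemma 4.

*Theorem 4:* For $F\ge3$ and even $L\ge10$, $N_L(F)\le F+O(1+\log F/\log L)$.

*Proof:* By (5), we may assume that $F$ exceeds an absolute constant. Put

$$n=\min\{L/2,\lfloor\sqrt F\rfloor\},\qquad\nu=\lfloor\sqrt{n-1}\rfloor\ge2,\qquad r=\lceil\log F/\log\nu\rceil.$$

Then $r=O(1+\log F/\log L)$ and $5rn<F$.

A *selector* is a block of $n+2$ rows in which each column $f$ carries a column $\mathbf g_{v_f}$ of $\mathbf G_n$. We call $v_f\in\{0,\dots,n-1\}$ its *setting*.

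For an admissible $\mathbf y$, the block of $\mathbf A\mathbf y$ is $\mathbf G_n\mathbf y'$, where $y'_v=\sum_{f:v_f=v}y_f$. By Theorem 1, $\mathbf y'$ is a standard basis vector. Thus the selector has a *reading* $v$ such that

$$\sum_fy_f\chi(v_f)=\chi(v)\quad\text{for every function }\chi. \tag{16}$$

Use $r$ groups of five selectors. Denote the settings in a group by $b,s,s',t,t'$, and put $\hat b=\min\{b,\nu\}$. Call a joint setting of all selectors a *candidate* if every group satisfies

$$s+s'=n-1-\hat b,\qquad t+t'=n-1+\hat b^2. \tag{17}$$

These equations are solvable for every $b$.

We claim that the candidate columns span a space of dimension at least $5rn-7r$. Since $\mathbf G_n$ has full column rank, it suffices to consider tuples of functions on $\{0,\dots,n-1\}$, one per selector, whose sum vanishes on all candidates. We show that these tuples form a space of dimension at most $7r$.

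The groups vary independently, so the sum within each group is constant on the solutions of (17). Taking $b=0$ and $b=1$ shows that both

$$\chi_s(j)+\chi_{s'}(n-1-j)\quad\text{and}\quad\chi_s(j)+\chi_{s'}(n-2-j)$$

are constant in $j$. Hence $\chi_s,\chi_{s'}$ are affine with a common slope. The same argument, with sums $n-1$ and $n$, applies to $\chi_t,\chi_{t'}$. These four functions determine $\chi_b$ up to a constant. This leaves seven parameters per group and proves the claim.

As padding columns, take a basis chosen from the candidate columns. Their number satisfies $5rn-7r\le P\le5rn$.

As main columns, choose $F-P$ distinct vectors $\mathbf u\in\{0,\dots,\nu-1\}^r$. In group $i$, column $\mathbf u$ has $b=u_i$ and all other settings zero. Add the private rows of the main columns, the mode row, its complement, and a row of ones. There are at most $F+17r+3$ rows, and (15) holds with $\mathbf u$ in place of $\tau$.

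If $m=1$, then (16), (17), and (3) show that the readings in group $i$ satisfy

$$\hat b+s+s'=\sum_{\mathbf u}|y_{\mathbf u}|^2u_i,\qquad\hat b^2-t-t'=\sum_{\mathbf u}|y_{\mathbf u}|^2u_i^2.$$

A second moment is at least the square of the mean, so

$$\hat b^2\ge\hat b^2-t-t'\ge(\hat b+s+s')^2\ge\hat b^2.$$

Equality holds throughout. Hence $s=s'=t=t'=0$, and $u_i=\hat b$ whenever $y_{\mathbf u}\ne0$. Since $u_i<\nu$, also $b=u_i$.

Thus one main coefficient equals 1, the others vanish, and all readings equal the settings of that column. The padding coefficients vanish by independence, so $\mathbf y$ is not spurious.

If $m=0$, then $\mathbf y$ is supported on the padding columns and is determined by the readings. There are at most $n^{5r}$ such vectors. Lemma 1 removes the spurious ones with at most $25r+1$ rows, so $N_L(F)\le F+42r+4$. □

*Corollary 1:* For each fixed $L\ge3$, as $F\to\infty$,

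$$\Big(\frac1{48}-o(1)\Big)\frac{\log F}{\log\log F}\le N_L(F)-F\le(5+o(1))\frac{\log F}{\log\log F}.$$

For all $F\ge3$ and all even $L\ge4$,

$$N_L(F)-F=\Theta\Big(1+\frac{\log F}{\log(L\log F)}\Big).$$

*Proof:* Put $k=N_L(F)-F$. Theorem 1 gives $k\ge2$. By Theorem 2, either $k>\log F$ or $k\ge\log F/(48\log(3L\log F))$. This proves both lower bounds.

The first upper bound is Theorem 3. For the second, use (5) when $F$ is bounded. For large $F$, use Theorem 3 if $L\le\log F$, and Theorem 4 otherwise. □

## V. Discussion

### A. The First Example Below the Equation Count

For $F=4$ and $\xi=e^{\mathrm i\pi/4}$, construction (6) gives

$$\mathbf G_4=\begin{bmatrix}1&-1&-1&-1\\1&1&-1&-1\\1&1&1&-1\\1&1&1&1\\1&\xi&\xi^2&\xi^3\\1&\xi^{-1}&\xi^{-2}&\xi^{-3}\end{bmatrix}.$$

Condition C imposes five real equations on six real unknowns, yet the four columns are the only solutions up to scale. The proof of Theorem 1 explains why. After a common rotation, the fifth entry must lie both on the unit circle and in an inscribed octagon, so it must be a vertex.

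### B. Scope of the Bounds

When $I<2F-1$, the Jacobian of the equations in Condition C has a nontrivial kernel at every solution, even after scaling is removed. Some perturbations of size $t$ then violate the CM constraints by only $O(t^2)$. Our examples therefore separate exact uniqueness from first-order identifiability. They do not provide an estimation error that is linear in the noise level.

Theorem 4 needs an even alphabet because (6) contains both 1 and $-1$. For odd $L$, Theorems 2 and 3 match in order as long as $L$ is bounded by a fixed power of $\log F$. We do not determine the order for larger odd alphabets, or the leading constant for fixed $L$.

## VI. Conclusions

For $F\ge3$ suitably chosen sources, the uniqueness condition of [1] can hold with $F+2$ samples and with no fewer. Restricting the sources to a fixed PSK alphabet of at least three symbols raises the minimum to $F+\Theta(\log F/\log\log F)$. For even alphabets of size at least four, the excess over $F$ is determined up to an absolute constant factor over the whole range between these two cases.

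## Appendix
## Proofs of Lemmas 2 and 4

*Proof of Lemma 2:* Regard $\Phi(\mathbf x)=\mathbf H\mathbf x$ as a real analytic map from $\mathbb T^n$ to $\mathbb R^{2k}$. Let $r$ be the maximal rank of its differential. This rank is attained on a dense open set.

The neighborhood $U=\{\mathbf x\in\mathbb T^n:\max_j|x_j-z_j|\le L^{-2}\}$ contains no point of $Z$ except $\mathbf z$. Hence $\|\Phi-\mathbf g\|_2\ge\eta$ on its boundary for some $\eta>0$. Choose an interior point $\mathbf x^0$ at which the rank is $r$ and $\|\Phi(\mathbf x^0)-\mathbf g\|_2<\eta$.

Let $\Psi$ consist of $r$ real coordinates of $\Phi$ whose differentials are independent at $\mathbf x^0$. This map is open near $\mathbf x^0$. By Sard's theorem, we may move $\mathbf x^0$ slightly so that $\Psi(\mathbf x^0)$ is a regular value of $\Psi$.

The connected component $M$ of the level set of $\Psi$ through $\mathbf x^0$ is then a compact manifold. By maximality of $r$, we have $\ker d\Phi=\ker d\Psi$ along $M$. Thus $\Phi$ is constant on $M$. Consequently $M$ misses the boundary of $U$ and lies inside $U$.

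Let $\mathbf x$ maximize $\operatorname{Re}(s\mathbf c^T\mathbf x)$ on $M$. The first- and second-order Lagrange conditions give $\mathbf w=s\mathbf c+\mathbf H^T\boldsymbol\lambda$ such that

$$\boldsymbol\theta\longmapsto\operatorname{Re}\sum_jw_jx_je^{\mathrm i\theta_j}$$

is stationary at $\mathbf 0$, with a Hessian that is negative semidefinite on $\ker d\Phi$. Stationarity says that each $\sigma_j=w_jx_j$ is real. The Hessian is $-\operatorname{diag}(\boldsymbol\sigma)$, and $\ker d\Phi$ is the space in (8). □

*Proof of Lemma 4:* Substitution shows that each permutation gives a solution. For the converse, we use induction on $t$.

Before step $t$, assume that $t-1$ indices $a$ are *closed*. They have been assigned distinct values $\tau_a<t$, and all their unknowns have the stated form. Assume also that the remaining *open* indices satisfy $p_{s,a}=0$ and $q_{s,a}=1$ for $s<t$. At $t=1$ these assumptions are empty.

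Fix an open $a$, and write $p=p_{t,a}$ and $q=q_{t,a}$. Equation (13) reduces to

$$p+(1-\beta)q+\sum_{s>t}\beta^{s-t}\big(p_{s,a}+(1-\beta)q_{s,a}\big)=1. \tag{18}$$

By (3), this also holds with every unknown replaced by its squared modulus. For $\beta=1/2$, all coefficients are at least $2^{-d}$. Therefore $1-|p|^2=\eta^2$ for some $\eta\in[0,1]$, and every other unknown in (18) has squared modulus at most $2^d\eta^2$.

If $\eta=0$, those unknowns vanish and $p=1$.

Suppose $\eta>0$, and put $\delta=5\cdot2^d\varepsilon<1/4$. Take $\beta=\varepsilon$ in (18) and in its squared version. Since $\varepsilon+2\varepsilon/(1-\varepsilon)\le5\varepsilon$, we obtain

$$|p+q-1|\le\delta\eta,\qquad\big||q|^2-\eta^2\big|\le\delta\eta^2.$$

It follows that $\big||1-p|-\eta\big|\le2\delta\eta$. In particular, $|1-p|\ge\eta/2$, and (4) gives

$$|p|\,|1-p|\le\big||1-p|^2-\eta^2\big|\le5\delta\eta^2.$$

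Hence $|p|\le10\delta<2^{-d}<1/d$.

Closed indices have $p_{t,a}=q_{t,a}=0$. Since $\sum_ap_{t,a}=1$, some open index must have $\eta=0$. Close it, with $\tau_a=t$.

Applying (3) to the first equation of (14) shows that all other $p_{t,a}$ vanish. Over the $d-t$ indices that remain open, the second equation and (3) give

$$\sum q_{t,a}=\sum|q_{t,a}|^2=d-t.$$

Thus $\sum|q_{t,a}-1|^2=0$ over these indices. This restores the induction hypothesis and completes the proof. □
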